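\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Pex}{\Pi_{\mathrm{ex}}}

\title{Resistance of the underlying graph and the power of the exact test of the beta model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that conditioning on the degree sequence costs asymptotically no power in testing the beta model, if the underlying graph has small effective resistance in the following sense. Give each of the $m$ trials a conductance equal to its variance under the alternative, and let $R$ be the resistance diameter of a component of the bipartite double cover. Suppose that $R\log m\to0$, or that this network is an expander and the smallest variance of a degree tends to infinity at any rate. Then, for every alternative with independent binomial edges, the exact test directed at that alternative is asymptotically as powerful as the best of all tests of the same level. We also give simple graphs with bounded $R$ on which the exact test is powerless while another test is consistent.
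\end{abstract}

\section{Introduction}
\label{sec:intro}

The beta model is the exponential family of random graphs whose sufficient statistic is the degree sequence \cite{CDS}. On a complete bipartite graph it is the Rasch model. It has a parameter for every vertex and often only one trial for every edge. Its fit is therefore commonly tested by comparing the observed graph with the other graphs in its fiber, that is, with the graphs of the same degree sequence \cite{DS}. Ogawa, Hara and Takemura \cite{OHT} described the Graver basis of an arbitrary underlying graph and used it to run this exact test in the presence of structural zeros. The computational side has advanced greatly since then. For complete bipartite and complete underlying graphs the switch chain is now known to mix rapidly on every fiber \cite{FQW,OpenAI}.

The exact test has the correct level for all values of the parameters. We ask how much power is paid for this. By classical theory a conditional test is optimal among \emph{similar} tests, whose rejection probability is constant on the null hypothesis \cite[Chapter 4]{LR}; see \cite{Ponocny,PG} for optimal conditional tests in the Rasch model and in networks. This theory does not compare it with tests which merely have level $\alpha$, a comparison disputed for $2\times2$ tables since Barnard \cite{Barnard}. In the beta model we condition on a number of integer statistics which may be almost of the order of the sample size, and we will see that all the power can be lost.

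When the sufficient statistic has fixed dimension, the effect of conditioning is described by conditional limit theorems \cite{Holst,McCullagh}. Their usual source is a local limit theorem, which for the beta model amounts to counting the fiber. For complete underlying graphs see \cite{BH,LW}. The most general formula we know for other underlying graphs is due to Isaev and McKay \cite{IM}. It needs an underlying graph of minimum degree linear in the number $n$ of vertices, observed degrees at least a power of $n$, and parameters with bounded differences. The results on testing in \cite{MMS,Yan} concern hypotheses on the parameters inside the model. We know of no earlier comparison of the exact test with all valid tests on a general underlying graph.

In this article we bound the loss of power by a single quantity
\[
 \kappa=R\min\{\log m,\lambda^{-6}\}.
\]
Here $m$ is the number of trials, and $R$ and $\lambda$ are the resistance diameter and the spectral gap of a network in which each trial has a conductance equal to its variance. Effective resistance is known to govern the precision of linear regression on a graph \cite{JW}. Our network is a component of the bipartite double cover of the underlying graph. Its closed walks lie over the even closed walks from which the Graver basis is built.

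Theorem \ref{thm:power} states that, against any alternative with independent binomial edges, the exact test directed at that alternative attains the largest power of all level $\alpha$ tests, up to an error which vanishes with $\kappa$. There is no other assumption. The parameters may be unbounded, the alternative may be near or far, and the likelihood ratio need not be asymptotically log-normal. The theorem covers sparse underlying graphs, graphs which do not expand, and expanders whose expected degrees grow arbitrarily slowly. It follows from Theorem \ref{thm:indep}: if $\kappa$ is small, every statistic whose gradient is nearly tangent to the fibers is nearly independent of the degree sequence, on the scale of that gradient. Theorem \ref{thm:examples} shows that a bounded $R$ does not suffice, and neither does a small resistance between adjacent vertices. We do not know whether $R\to0$ alone suffices.

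The proof does not count fibers. We approximate a linear statistic which is uncorrelated with the degrees by a statistic of mean zero on every fiber. Each square-free move gives a statistic of the latter kind, as in the differencing methods of \cite{Graham,DHW}. On expanders we average these over long random closed walks. On general graphs we use repeated corrections along electrical flows.

The rest of the article is arranged as follows. Section \ref{sec:model} recalls the model and the test. In Section \ref{sec:power} we state the main theorems and reduce them to a proposition on linear statistics, which is proved in Section \ref{sec:linear}. Section \ref{sec:examples} gives the examples where conditioning destroys the power, and Section \ref{sec:remarks} contains some remarks.

\section{The beta model and its exact test}
\label{sec:model}

Let $G$ be a connected graph without loops on the vertices $1,\dots,n$. In \cite{OHT} an edge $\{i,j\}$ carries a binomial count with $n_{ij}$ trials. We represent each trial by an edge of its own. Thus $G$ may have parallel edges, and the observation is $x\in\{0,1\}^E$, where $E$ is the set of edges. When parallel edges have equal probabilities the counts are sufficient, so this convention does not change any power considered below. We assume $m=|E|\ge3$.

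Let $A$ be the incidence matrix, with columns $A_e=\mathbf 1_i+\mathbf 1_j$ for $e=\{i,j\}$. The degree sequence is $d=Ax$. For $U\subseteq E$ we write $d_U=\sum_{e\in U}x_eA_e$. For $p\in(0,1)^E$ let $\PP_p$ be the law under which the $x_e$ are independent with means $p_e$. The beta model is the hypothesis
\[
 H_0:\quad \logit p=A^\top\beta\quad\text{for some }\beta\in\R^n .
\]
Under $H_0$ the conditional law of $x$ given $d$ is uniform on the fiber.

Fix $\alpha\in(0,1)$ and an alternative $q\in(0,1)^E$. The \emph{exact test} $\psi_q$ rejects for large values of $\sum_e x_e\logit q_e$. The critical value and the randomization are chosen on each fiber so that the mean of $\psi_q$ under the uniform law is $\alpha$. We compare its power with the power envelope:
\[
 \Pex(q)=\E_q\psi_q,\qquad
 \Pi^*(q)=\sup\{\E_q\psi \mid 0\le\psi\le1,\ \E_p\psi\le\alpha\text{ for all }p\in H_0\}.
\]
Clearly $\alpha\le\Pex(q)\le\Pi^*(q)$.

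If $\logit q=A^\top\beta+\tau z$ with a known covariate $z\in\R^E$ and $\tau>0$, then $\psi_q$ rejects for large $z^\top x$. It does not depend on $\beta$ or $\tau$, so one test serves all these alternatives.

Throughout, $C$ and $c$ denote positive absolute constants which may change from line to line.

\section{Power of the exact test}
\label{sec:power}

\subsection{Preliminaries}
\label{subsec:prelim}

Fix $p\in(0,1)^E$, not necessarily in $H_0$, and put
\[
 \xi_e=x_e-p_e,\qquad w_e=p_e(1-p_e),\qquad \|v\|^2=\sum_e w_ev_e^2\quad(v\in\R^E).
\]
Let $H$ be the projection onto $\{A^\top\beta\mid\beta\in\R^n\}$ which is orthogonal for this norm. Then $Hv=0$ if and only if $\sum_e v_e\xi_e$ is uncorrelated with $d$. Equivalently, $(w_ev_e)_e$ is a real combination of moves, that is, of integer vectors in $\ker A$.

The double cover of $G$ has the vertices $(i,-)$ and $(i,+)$. An edge $e=\{i,j\}$ lifts to the two arcs $(i,-)\to(j,+)$ and $(j,-)\to(i,+)$. Arcs may be crossed in either direction. Let $\Gamma$ be a connected component of the cover. Every edge has $\nu$ lifts in $\Gamma$. If $G$ is bipartite then $\nu=1$ and $\Gamma$ is a copy of $G$. Otherwise $\nu=2$. For an arc $\ell$ over $e$ with tail $\ell^-$ and head $\ell^+$ we write $w_\ell=w_e$, $\xi_\ell=\xi_e$ and so on, and $b_\ell=\delta_{\ell^+}-\delta_{\ell^-}$. With $\sigma(i,\pm)=\pm\mathbf 1_i$ we have
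\begin{equation}\label{eq:sigma}
 \sigma(\ell^+)-\sigma(\ell^-)=A_e .
\end{equation}

Let $L=\sum_\ell w_\ell b_\ell b_\ell^\top$ be the Laplacian of $\Gamma$ and $L^+$ its pseudoinverse. For a vector $\mu$ on the vertices of $\Gamma$ with sum zero put
\[
 \|\mu\|_*=(\mu^\top L^+\mu)^{1/2}=\max\{\mu^\top\phi\mid\phi^\top L\phi\le1\}.
\]
The \emph{resistance diameter} is $R=\max_{y,z}\|\delta_y-\delta_z\|_*^2$. Let $W_y=L_{yy}$, which is $\Var d_i$ for $y=(i,\pm)$, and let $W=\min_yW_y$. The \emph{spectral gap} $\lambda\in(0,2]$ is the largest number such that $\phi^\top L\phi\ge\lambda\min_{t}\sum_yW_y(\phi(y)-t)^2$ for all $\phi$. We define
\[
 \kappa=\kappa(p)=R\min\{\log m,\lambda^{-6}\}.
\]
The definitions give
\begin{equation}\label{eq:RW}
 \frac1W\le R\le\frac2{\lambda W},\qquad R\le64\kappa .
\end{equation}

For a statistic $f:\{0,1\}^E\to\R$ let $\nabla_ef=f|_{x_e=1}-f|_{x_e=0}$, and put
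\[
 D(f)=\bigl(\E\|\nabla f\|^2\bigr)^{1/2},\qquad D_0(f)=\E\|H\nabla f\|,\qquad
 \Delta(f)=\E\bigl|\E[f\mid d]-\E f\bigr| .
\]
By the Efron--Stein inequality, $\Delta(f)^2\le\Var f\le D(f)^2$.

\subsection{Main results}
\label{subsec:main}

\begin{theorem}\label{thm:power}
For every underlying graph $G$, every $\alpha\in(0,1)$ and every $q\in(0,1)^E$,
\[
 \Pi^*(q)-\Pex(q)\le C\alpha^{-1}\kappa(q)^{1/84}.
\]
\end{theorem}

\begin{remark}
Suppose that the $w_e$ are within a constant factor of each other. Then $\lambda$ is bounded below for complete graphs and complete bipartite graphs. The same holds for $k$-regular graphs whose eigenvalues other than $\pm k$ are at most a fixed fraction, less than one, of $k$ in absolute value. In these cases \eqref{eq:RW} shows that $\kappa\to0$ as soon as $W\to\infty$, however slowly. For an example without expansion take a cube in the three-dimensional lattice, with $k$ trials on each edge and probabilities bounded away from $0$ and $1$. There $R=O(1/k)$, so $\kappa\to0$ if $k/\log n\to\infty$.
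\end{remark}

\begin{theorem}\label{thm:indep}
For every $G$, every $p\in(0,1)^E$, every statistic $f$ and every $1$-Lipschitz function $\Phi:\R\to\R$,
\[
 \Delta(\Phi(f))\le C\Bigl(\sqrt{D(f)D_0(f)}+\kappa^{1/14}D(f)\Bigr).
\]
\end{theorem}

The right-hand side involves only unconditional moments, which are easy to evaluate.

\begin{corollary}\label{cor:stat}
We have $\Delta(\Phi(f))\le Ck\,\kappa^{1/14}\sqrt{\Var f}$ for all $1$-Lipschitz $\Phi$ in each of the following cases.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item $f$ is linear and uncorrelated with $d$, and $k=1$.
\item $f$ is a sum of functions of single binomial counts, each with at most $k$ trials, and $f$ is uncorrelated with $d$.
\item $G$ is simple and $f$ is the sum of $\prod_{e\in Z}\xi_e$ over all cycles $Z$ of length $k$.
\end{enumerate}
\end{corollary}

Thus, as $\kappa\to0$ with $k$ fixed, the law of such a statistic on a typical fiber agrees with its unconditional law. Subtracting the linear regression on $d$ only shifts a statistic on each fiber. Hence (i) describes every linear statistic, and (ii) includes the chi-square statistic and the deviance centered at the true means.

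The theorems rest on Proposition \ref{prop:key} below. To state it we need two lemmas, whose proofs are given in the Appendix.

\begin{lemma}\label{lem:basic}
For $v\in\R^E$ put $\mu_v=\nu^{-1}\sum_\ell w_\ell v_\ell b_\ell$. Then
\[
 \|\mu_v\|_*\le\|Hv\|\le\sqrt{2R}\,\sum_ew_e|v_e| .
\]
\end{lemma}

\begin{lemma}\label{lem:split}
There is an absolute constant $c_1\in(0,1/16]$ with the following property. Let $R\le c_1$, and let $N_*$ be the largest power of two with $N_*R\le c_1$. We can choose one lift of every edge, and partitions $\cP_1=\{E\},\cP_2,\cP_4,\dots,\cP_{N_*}$ of $E$, each obtained by splitting every part of the preceding one in two, such that for all $S\in\cP_N$
\[
 \frac1{4N}L\preceq L_S\preceq\frac2NL,\qquad \|H(1_Sv)\|\le\frac2{\sqrt N}\|1_Sv\|\quad(v\in\R^E).
\]
Here $L_S$ is the Laplacian of the chosen lifts of the edges of $S$.
\end{lemma}

We fix these choices. When a part is used as a network, its edges are identified with their chosen lifts. We call a power of two $N\ge2$ \emph{admissible} if $N^7\kappa\le c_2$, where $c_2$ is a sufficiently small absolute constant. By \eqref{eq:RW} this implies $8N\le N_*$ and $R\le N^{-2}$.

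\begin{proposition}\label{prop:key}
Let $N$ be admissible, $S\in\cP_N$ and $S\subseteq U\subseteq E$. If $v\in\R^E$ is supported on $U\setminus S$ and $F:\mathbb Z^n\to[-1,1]$, then
\[
 \Bigl|\E\Bigl[F(d_U)\sum_ev_e\xi_e\Bigr]\Bigr|\le C\Bigl(\sqrt N\,\|Hv\|+\frac{\|v\|}{\sqrt N}\Bigr).
\]
\end{proposition}

\subsection{Proofs of the main results}
\label{subsec:proofs}

We first deduce Theorem \ref{thm:indep} by revealing the edges in a random order. Covariance representations of this kind are standard; see for example \cite{Chatterjee}.

\begin{proof}[Proof of Theorem \ref{thm:indep}]
Write $D=D(f)$ and $D_0=D_0(f)$. We may assume $D>0$ and $\kappa\le1$. We first show that for admissible $N$
\begin{equation}\label{eq:N}
 \Delta(f)\le C\bigl(\sqrt N D_0+D/\sqrt N\bigr).
\end{equation}
Choose $S\in\cP_N$ with $\E\|1_S\nabla f\|^2\le D^2/N$. Put $E'=E\setminus S$ and $f'=\E[f\mid x_{E'}]$. The Efron--Stein inequality gives $\E(f-f')^2\le D^2/N$. Let $F(d)$ be the sign of $\E[f\mid d]-\E f$, extended by zero to $\mathbb Z^n$. Then
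\[
 \Delta(f)\le D/\sqrt N+\E[F(d)(f'-\E f)].
\]

Give the edges of $E'$ independent uniform labels $t_e\in[0,1]$, and let $E_t=\{e\in E'\mid t_e<t\}$. For fixed labels the martingale decomposition of $f'$ is
\[
 f'-\E f=\sum_{e\in E'}\xi_e\,\E[\nabla_ef\mid x_{E_{t_e}}].
\]
Given $t_e=t$, the set $E_{t_e}$ is distributed as $E_t$ conditioned on $e\notin E_t$, an event of probability $1-t$. Therefore
\[
 \E[F(d)(f'-\E f)]=\int_0^1\E\Bigl[F(d)\sum_ev^t_e\xi_e\Bigr]\frac{dt}{1-t},
 \qquad v^t=1_{E'\setminus E_t}\,\E[\nabla f\mid E_t,x_{E_t}].
\]
Given $E_t$ and $x_{E_t}$, the vector $v^t$ is fixed and $F(d)$ is a function of $d_U$ for $U=E\setminus E_t$. So Proposition \ref{prop:key} applies.

By Jensen's inequality, $\E\|v^t\|\le\sqrt{1-t}\,D$ and $\E\|Hv^t\|\le\E\|H(1_{E'\setminus E_t}\nabla f)\|$. For fixed $x$, the vector $1_{E'\setminus E_t}\nabla f$ has mean $(1-t)(\nabla f-1_S\nabla f)$. Its coordinates are independent, with variances at most $(1-t)(\nabla_ef)^2$. Lemma \ref{lem:basic} gives $\|H1_{\{e\}}\|^2\le2Rw_e^2\le Rw_e$. Together with Lemma \ref{lem:split} this yields
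\[
 \E\|Hv^t\|\le\sqrt{1-t}\,\bigl(D_0+2D/N+\sqrt R\,D\bigr).
\]
Since $R\le N^{-2}$ and $(1-t)^{-1/2}$ is integrable, \eqref{eq:N} follows.

Put $N_0=\min\{D/D_0,(c_2/\kappa)^{1/7}\}$. If $N_0\ge2$, we apply \eqref{eq:N} with the power of two in $(N_0/2,N_0]$. If $N_0<2$, we use $\Delta(f)\le D$. In both cases $\Delta(f)\le CD/\sqrt{N_0}$, which is the theorem for $\Phi(t)=t$.

For general $\Phi$ let $\Phi_h(t)$ be the average of $\Phi$ over $[t-h,t+h]$, where $h=R^{1/6}D$. Then $|\Phi_h-\Phi|\le h$ and $|\Phi_h'|\le1$, and $\Phi'_h$ is $h^{-1}$-Lipschitz. Hence $D(\Phi_h(f))\le D$ and
\[
 |\nabla_e\Phi_h(f)-\Phi_h'(f)\nabla_ef|\le(\nabla_ef)^2/(2h).
\]
By Lemma \ref{lem:basic}, $D_0(\Phi_h(f))\le D_0+\sqrt R\,D^2/h=D_0+R^{1/3}D$. We apply the case already proved to $\Phi_h(f)$ and use $R^{1/6}\le2\kappa^{1/14}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stat}]
The claim is trivial for $\kappa>1$. In all cases $f$ is a multilinear polynomial of degree at most $k$, so $D(f)^2\le k\Var f$. It suffices to show $D_0(f)^2\le kR\,D(f)^2$. In (i) we have $D_0(f)=0$. In (ii) and (iii) we have $H\E\nabla f=0$. Moreover $\nabla f-\E\nabla f$ is a sum of centered, mutually uncorrelated blocks $v$ with disjoint supports of at most $k$ edges each. In (ii) the blocks are the classes of parallel edges. In (iii) they are single edges, because $k-1$ edges of a cycle determine the last one. Each block satisfies $\|Hv\|^2\le kR\|v\|^2$ by Lemma \ref{lem:basic} and the Cauchy--Schwarz inequality.
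\end{proof}

To pass from independence to power we need one more lemma. For two laws $Q_-,Q_+$ on $\{0,1\}^E$ let $\Pi(Q_-,Q_+)$ be the largest power under $Q_+$ of a test of level $\alpha$ under $Q_-$. Let $\Pi_c(Q_-,Q_+)$ be the largest power of a test whose conditional level under $Q_-$ is at most $\alpha$ on every fiber.

\begin{lemma}\label{lem:NP}
Let $Q_\pm$ have densities $f_\pm$ with respect to $\PP_p$, and let $0<\delta\le1/2$. Suppose that $\Delta(f_-)$ and $\Delta((f_+-tf_-)_+)$, $0\le t\le3/\alpha$, are at most $\alpha\delta^3/5$. Then $\Pi_c(Q_-,Q_+)\ge\Pi(Q_-,Q_+)-5\delta$.
\end{lemma}

\begin{proof}
The dual form of the Neyman--Pearson lemma, on the whole space and on each fiber, gives
\begin{align*}
 \Pi&=\min_{t\ge0}\bigl\{\alpha t+\E(f_+-tf_-)_+\bigr\},\\
 \Pi_c&=\E\min_{t\ge0}\bigl\{\alpha t\,\E[f_-\mid d]+\E[(f_+-tf_-)_+\mid d]\bigr\}.
\end{align*}
Consider $f_-$ and the statistics $(f_+-j\delta f_-)_+$ for $0\le j\le\lceil2/(\alpha\delta)\rceil$. There are at most $5/(\alpha\delta)$ of them. By Markov's inequality, with probability at least $1-\delta$ all their conditional means are within $\delta$ of their means. On this event the expression minimized in $\Pi_c$ is at least $1$ for $t\ge2/\alpha$. For $t<2/\alpha$ it is at least $\Pi-4\delta$, as we see by rounding $t$ up to a multiple of $\delta$. The expression is always nonnegative, so the lemma follows.
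\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
It suffices to show $\Pi^*(q)-\Pex(q)\le\varepsilon$ whenever $0<\varepsilon<1$ and $\kappa(q)\le c(\alpha\varepsilon)^{84}$.

First, we join $q$ to the null hypothesis. Put $\zeta=\logit q$. For $s\in[0,1]$ let $p^s$ maximize the entropy of $\PP_p$ plus $(1-s)\zeta^\top p$ over $\{p\in[0,1]^E\mid Ap=Aq\}$. By strict concavity $p^s$ is unique and continuous in $s$. It lies in the open cube, because $q$ does and the entropy has infinite slope at the boundary. Hence it is characterized by
\[
 Ap^s=Aq,\qquad \logit p^s=(1-s)\zeta+A^\top\beta^s\quad\text{for some }\beta^s .
\]
In particular $p^0=q$ and $p^1\in H_0$. On a fiber $\PP_{p^s}$ is proportional to $\exp((1-s)\zeta^\top x)$. For $s>0$, the best conditional test of $p^s$ against $q$ can thus be taken to be a nondecreasing function of $\zeta^\top x$ on each fiber. Its mean under the uniform law is then at most $\alpha$. Therefore
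\begin{equation}\label{eq:mono}
 \Pex(q)\ge\Pi_c(\PP_{p^s},\PP_q)\qquad(0<s\le1).
\end{equation}

Second, we choose $s$. From now on $\xi$, $w$, $H$ and all expectations refer to the midpoint $\bar p=(q+p^s)/2$. Put $a_e=(q_e-p_e^s)/(2w_e)$. Then $Ha=0$, and $\PP_q$ and $\PP_{p^s}$ have the densities
\[
 f_+=\prod_e(1+a_e\xi_e),\qquad f_-=\prod_e(1-a_e\xi_e)
\]
with respect to $\PP_{\bar p}$. Let $M=2\log(2/(\alpha\varepsilon))$. If $\|a\|^2\le M$ at $s=1$, we take $s=1$, and then $\Pi^*(q)\le\Pi(\PP_{p^s},\PP_q)$. Otherwise we take $s>0$ with $\|a\|^2=M$, which exists by continuity. Then both error probabilities of the test $1\{f_+>f_-\}$ are at most
\[
 \E\sqrt{f_+f_-}=\prod_e\E\sqrt{1-a_e^2\xi_e^2}\le e^{-M/2}=\alpha\varepsilon/2 .
\]
In both cases
\begin{equation}\label{eq:choice}
 \|a\|^2\le M,\qquad \Pi^*(q)\le\Pi(\PP_{p^s},\PP_q)+\varepsilon/2 .
\end{equation}

Third, we compare $\kappa(\bar p)$ with $\kappa(q)$. By concavity $w_e\ge w_e(q)/2$, so $R(\bar p)\le2R(q)$. Also
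\[
 w_e\le w_e(q)+|\bar p_e-q_e|=w_e(q)+w_e|a_e|\le w_e(q)+\tfrac12w_e+\tfrac12w_ea_e^2 .
\]
Thus $W_y(\bar p)\le2W_y(q)+M\le3W_y(q)$, where we used \eqref{eq:RW} and the bound on $\kappa(q)$. It follows that $\lambda(\bar p)\ge\lambda(q)/6$ and $\kappa(\bar p)\le C\kappa(q)$.

Finally, let $f_\pm^{(e)}\ge0$ be the product $f_\pm$ without the factor of $e$. It has mean $1$ and second moment at most $e^M$, and
\[
 \nabla_ef_\pm=\pm a_ef^{(e)}_\pm=\pm a_ef_\pm-a_e^2\xi_ef_\pm^{(e)} .
\]
The first expression gives $D(f_\pm)^2\le Me^M$. The second, with $Ha=0$ and Lemma \ref{lem:basic}, gives $D_0(f_\pm)\le M\sqrt{2R(\bar p)}$. Since $D$ and $D_0$ are seminorms, Theorem \ref{thm:indep} bounds all the quantities $\Delta$ in Lemma \ref{lem:NP} by $C(\alpha\varepsilon)^{-3}\kappa(q)^{1/14}$. For small $c$ that lemma applies with $\delta=\varepsilon/10$. Together with \eqref{eq:mono} and \eqref{eq:choice} it gives the claim.
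\end{proof}

\begin{remark}
Lemma \ref{lem:NP} also covers some alternatives with dependent edges. Let $p\in H_0$, let $G$ be simple, and let $f$ be the signed triangle count of Corollary \ref{cor:stat}(iii), normalized to variance one. Suppose that the alternative has density $\Phi(f)$ with respect to $\PP_p$, where the Lipschitz constant of $\Phi$ stays bounded. Taking $f_-=1$, we see that the best conditional test attains the power envelope as $\kappa(p)\to0$.
\end{remark}

\section{Linear statistics and the degree sequence}
\label{sec:linear}

In this section we prove Proposition \ref{prop:key}. There is one argument for each term in the definition of $\kappa$. We fix a vertex $o$ of $\Gamma$ and abbreviate $F(d_U)$ to $F$.

\subsection{Corrections along electrical flows}

Suppose that $\kappa=R\log m$. We correct an error repeatedly, each time with a fresh part of $S$. This resembles the golfing scheme of Gross \cite{Gross} in matrix completion.

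For a random vector $\mu$ on the vertices of $\Gamma$ put
\[
 \Lambda(\mu)=\E\sum_y\mu(y)F\bigl(d_U+\sigma(y)-\sigma(o)\bigr).
\]
For an arc $\ell$ let $r_\ell=(1-p_\ell)\delta_{\ell^-}+p_\ell\delta_{\ell^+}-\delta_o$. This vector has sum zero, and $\|r_\ell\|_*^2\le R$ by convexity. We claim that, if $\ell$ lies over $e\in U$ and the statistic $Y$ does not depend on $x_e$, then
\begin{equation}\label{eq:parts}
 \Lambda(Yw_\ell b_\ell)=\E[FY\xi_e]+\Lambda(Y\xi_er_\ell).
\end{equation}
Indeed, fix all coordinates other than $x_e$, and put
\[
 F_j=F\bigl(d_{U\setminus\{e\}}+jA_e+\sigma(\ell^-)-\sigma(o)\bigr).
\]
By \eqref{eq:sigma}, averaging over $x_e$ gives $Yw_e\{(1-p_e)(F_1-F_0)+p_e(F_2-F_1)\}$ on both sides.

Summing \eqref{eq:parts} with $Y=v_\ell/\nu$ gives
\[
 \E\Bigl[F\sum_ev_e\xi_e\Bigr]=\Lambda(\mu_0),\qquad \mu_0=\mu_v-\frac1\nu\sum_\ell v_\ell\xi_\ell r_\ell .
\]
By Lemma \ref{lem:basic}, $\E\|\mu_0\|_*^2\le\|Hv\|^2+R\|v\|^2$.

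Split $S$ into one part $S_0\in\cP_{2N}$ and $J=N_*/(2N)$ parts $S_1,\dots,S_J\in\cP_{N_*}$. For small $c_2$ we have $J\ge c_1/(4NR)\ge\log_2m$. Suppose that $\mu_j$ has sum zero and does not depend on the coordinates in $S_j,\dots,S_J$. Define
\[
 Y_e=b_e^\top L_{S_j}^+\mu_j\quad(e\in S_j),\qquad \mu_{j+1}=\sum_{e\in S_j}Y_e\xi_er_e .
\]
Then $\mu_j=\sum_{e\in S_j}Y_ew_eb_e$ and $\sum_{e\in S_j}w_eY_e^2=\mu_j^\top L_{S_j}^+\mu_j$. Write $s_j^2$ for the expectation of the last quantity. By \eqref{eq:parts} and the independence of the $\xi_e$,
\[
 |\Lambda(\mu_j)-\Lambda(\mu_{j+1})|\le s_j,\qquad \E\|\mu_{j+1}\|_*^2\le Rs_j^2 .
\]
Lemma \ref{lem:split} gives $s_0^2\le8N\,\E\|\mu_0\|_*^2$ and $s_{j+1}^2\le4N_*Rs_j^2\le s_j^2/4$.

A function $\phi$ with values in $[-1,1]$ has $\phi^\top L\phi\le2m$. Hence
\[
 |\Lambda(\mu_{J+1})|\le\sqrt{2mR}\,s_J\le\sqrt{2mR}\,2^{-J}s_0\le s_0 .
\]
Altogether $|\Lambda(\mu_0)|\le3s_0\le C\sqrt N(\|Hv\|+\sqrt R\,\|v\|)$. Since $R\le N^{-2}$, this proves the proposition in the first case.

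\subsection{Random closed walks}

Suppose now that $\kappa=R\lambda^{-6}$. There may be too few parts for the preceding argument, and we average over moves instead. Second moment estimates for averages over random paths go back to Benjamini, Pemantle and Peres \cite{BPP}, and were used for synchronization problems in \cite{AMMSS,GS}. Here we also need a cancellation between the paths attached to different edges.

Let $\rho$ be a walk in $\Gamma$ whose arcs lie over distinct edges of $U$, and let $\rho^{-1}$ be its reverse. Put
\[
 g(\rho)=\prod_{\ell\text{ crossed forward}}\frac{x_\ell}{p_\ell}\ \prod_{\ell\text{ crossed backward}}\frac{1-x_\ell}{1-p_\ell}.
\]
Multiplying by $g(\rho)$ amounts to conditioning the forward edges to be present and the backward edges to be absent. If $\rho$ is closed, then by \eqref{eq:sigma} these two sets of edges have the same degrees; their difference is a square-free move. Hence
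\begin{equation}\label{eq:closed}
 \E[Fg(\rho)]=\E[Fg(\rho^{-1})]\qquad\text{for closed }\rho .
\end{equation}

Let $\Omega=\sum_yW_y$ and $\pi(y)=W_y/\Omega$, and let $\|\cdot\|_\pi$ be the norm of $L^2(\pi)$. Put
\[
 \gamma=\frac\lambda{32N},\qquad T=\Bigl\lceil\frac1\gamma\log\frac{2\Omega}W\Bigr\rceil,\qquad \eta=\frac1{\gamma^3\sqrt W}.
\]
By \eqref{eq:RW} and admissibility, $\eta\le C\sqrt{c_2/N}$. So we may assume that $\eta$ is below any given absolute constant. Since $\log^3(2t)/\sqrt t$ is bounded for $t\ge2$,
\begin{equation}\label{eq:T}
 \gamma^{-1}\le T,\qquad T^j/\sqrt\Omega\le C\gamma^{-j}/\sqrt W\quad(0\le j\le3).
\end{equation}
We expand statistics in the orthonormal basis $\chi_B=\prod_{e\in B}\xi_e/\sqrt{w_e}$, $B\subseteq E$, and write $|\cdot|$ for the Euclidean norm. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:paths}
Let $S'\in\cP_{8N}$. For all vertices $y,z$ of $\Gamma$ there is a probability distribution on the paths $\rho$ from $y$ to $z$ in $S'$ with the following properties. Let $g^+(y,z)$ and $g^-(y,z)$ be the averages of $g(\rho)$ and $g(\rho^{-1})$ over this distribution.
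\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item For every $y$, both $\sum_z\pi(z)\Var g^\pm(y,z)$ and $\sum_z\pi(z)\Var g^\pm(z,y)$ are at most $C\eta^2$.
\item For every $\phi\ge0$ there are vectors $\bar u$ and $u'(y)$, indexed by the nonempty sets $B\subseteq S'$, such that the coefficient of $\chi_B$ in $\sum_z\pi(z)\phi(z)g^\pm(y,z)$ has absolute value at most $\bar u_B+u'_B(y)$. They satisfy, for every real vector $\mu$,
\[
 |\bar u|\le\frac{CT^{3/2}}{\sqrt\Omega}\|\phi\|_\pi,\qquad
 \Bigl|\sum_y\mu(y)u'(y)\Bigr|\le\frac{C\|\phi\|_\pi}{\gamma^{3/2}}\Bigl(\sum_y\frac{\mu(y)^2}{W_y}\Bigr)^{1/2}.
\]
\end{enumerate}
\end{lemma}

Take five distinct parts $S_0,S_1,S_2,\tilde S_1,\tilde S_2\in\cP_{8N}$ inside $S$. We use $S_0$ to complete $v$ to a circulation. Put $\theta_\ell=v_\ell/\nu$ on the lifts of $U\setminus S$, put $\theta_\ell=-b_\ell^\top L_{S_0}^+\mu_v$ on the chosen lifts of $S_0$, and put $\theta_\ell=0$ elsewhere. Then
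\begin{equation}\label{eq:circ}
 \sum_\ell w_\ell\theta_\ell b_\ell=0 .
\end{equation}
By Lemmas \ref{lem:basic} and \ref{lem:split}, $\sum_{\ell\in S_0}w_\ell\theta_\ell^2\le32N\|Hv\|^2$. This bounds the variance of $\sum_\ell\theta_\ell\xi_\ell-\sum_ev_e\xi_e$. It also gives $\|\theta\|^2:=\sum_\ell w_\ell\theta_\ell^2\le\|v\|^2+32N\|Hv\|^2$. Since $\eta\le C/\sqrt N$, it remains to prove
\begin{equation}\label{eq:goal}
 \Bigl|\E\Bigl[F\sum_\ell\theta_\ell\xi_\ell\Bigr]\Bigr|\le C\eta\|\theta\| .
\end{equation}

For $i=1,2$ let $g_i^\pm$ and $\tilde g_i^\pm$ be given by Lemma \ref{lem:paths} for $S_i$ and $\tilde S_i$, and put
\[
 h_i^\pm(y)=\sum_z\pi(z)\,g_i^\pm(y,z)\,\tilde g_i^\pm(z,o).
\]
These are the averages of $g(\rho)$ and $g(\rho^{-1})$ over a random walk $\rho$ from $y$ to $o$ which uses distinct edges of $S_i\cup\tilde S_i$. The two factors in each term are independent and have mean one. Lemma \ref{lem:paths}(i), the triangle inequality and the Cauchy--Schwarz inequality give
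\begin{equation}\label{eq:h}
 \E h_i^\pm(y)=1,\qquad\Var h_i^\pm(y)\le C\eta^2 .
\end{equation}

Let $\ell$ be an arc from $y$ to $z$ with $\theta_\ell\ne0$, and let $\{i,j\}=\{1,2\}$. We go from $o$ to $y$ along the reverse of the $i$th random walk, cross $\ell$, and return to $o$ along the $j$th. By \eqref{eq:closed}, $\E[F\Psi^{ij}_\ell]=0$ for
\begin{align*}
 \Psi_\ell^{ij}&=w_\ell\Bigl(h_i^-(y)\frac{x_\ell}{p_\ell}h_j^+(z)-h_i^+(y)\frac{1-x_\ell}{1-p_\ell}h_j^-(z)\Bigr)\\
 &=\xi_\ell\bigl\{(1-p_\ell)h_i^-(y)h_j^+(z)+p_\ell h_i^+(y)h_j^-(z)\bigr\}
 +w_\ell\bigl(h_i^-(y)h_j^+(z)-h_i^+(y)h_j^-(z)\bigr).
\end{align*}
So it suffices to show that $\frac12\sum_\ell\theta_\ell(\Psi^{12}_\ell+\Psi^{21}_\ell)$ is within $C\eta\|\theta\|$ of $\sum_\ell\theta_\ell\xi_\ell$ in $L^2$.

By \eqref{eq:h} the factors in braces are within $C\eta$ of $1$ in $L^2$. They are independent of the $\xi_\ell$ with $\theta_\ell\neq0$, and at most two arcs lie over one edge. Replacing them by $1$ therefore costs at most $C\eta\|\theta\|$.

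The remaining terms add up to $\frac12([h_1^-,h_2^+]+[h_2^-,h_1^+])$, where
\[
 [X,Y]=\sum_\ell w_\ell\theta_\ell\bigl(X(\ell^-)Y(\ell^+)-Y(\ell^-)X(\ell^+)\bigr).
\]
By \eqref{eq:circ}, \emph{this form does not change when constants are added to $X$ and $Y$}. Condition on the coordinates in $\tilde S_1\cup\tilde S_2$. Then $h_i^\pm$ has the form in Lemma \ref{lem:paths}(ii), with $\phi_i=\tilde g_i^\pm(\cdot,o)$. Its coefficient at $\chi_\emptyset$ is $\sum_z\pi(z)\phi_i(z)$. This does not depend on $y$, so we may delete it.

We are left with four sums, each of a product of a function of $x_{S_1}$ and a function of $x_{S_2}$. Comparing coefficients, we see that each has conditional $L^2$ norm at most
\begin{equation}\label{eq:tensor}
 \Bigl|\sum_{y,z}\Theta_{yz}\,(\bar u_i+u_i'(y))\otimes(\bar u_j+u_j'(z))\Bigr|,\qquad
 \Theta_{yz}=\sum_{\ell:\,y\to z}w_\ell|\theta_\ell| ,
\end{equation}
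with $\{i,j\}=\{1,2\}$. By the Cauchy--Schwarz inequality,
\[
 \sum_{y,z}\Theta_{yz}\le\sqrt\Omega\,\|\theta\|,\qquad
 \sum_y\frac{(\sum_z\Theta_{yz})^2}{W_y}\le\|\theta\|^2,\qquad
 \sum_{y,z}\frac{\Theta_{yz}^2}{W_yW_z}\le\frac{\|\theta\|^2}W,
\]
and the second bound also holds for the transpose of $\Theta$. We expand \eqref{eq:tensor} and use Lemma \ref{lem:paths}(ii). For the term $u_i'\otimes u_j'$ we use that the norm of a tensor product of operators is the product of their norms. So \eqref{eq:tensor} is at most
\[
 C\Bigl(\frac{T^3}{\sqrt\Omega}+\frac{T^{3/2}}{\gamma^{3/2}\sqrt\Omega}+\frac1{\gamma^3\sqrt W}\Bigr)\|\phi_1\|_\pi\|\phi_2\|_\pi\|\theta\|
 \le C\eta\|\phi_1\|_\pi\|\phi_2\|_\pi\|\theta\|,
\]
by \eqref{eq:T}. Finally $\phi_1$ and $\phi_2$ are independent, and $\E\|\phi_i\|_\pi^2\le1+C\eta^2$ by Lemma \ref{lem:paths}(i). This proves \eqref{eq:goal} and completes the proof of Proposition \ref{prop:key}. \qed

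\section{Graphs on which the exact test is powerless}
\label{sec:examples}

The next theorem shows that $\kappa\to0$ cannot be replaced by a bound on $R$, nor by a condition on adjacent vertices only.

\begin{theorem}\label{thm:examples}
Fix $\alpha\in(0,1)$. There are sequences of underlying graphs and alternatives $q$ with $W\to\infty$, $\Pex(q)\to\alpha$ and $\Pi^*(q)\to1$, of each of the following kinds.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item The graphs are simple and $R\le60$.
\item The graphs are bipartite and $\max_\ell\|b_\ell\|_*^2\,\log m\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take disjoint cliques $V_0,\dots,V_k$ on $2k+1$ vertices each, mark a vertex $u_i\in V_i$, and add the $k$ bridges $\{u_0,u_i\}$. Let $q_e=3/4$ on the bridges and $q_e=1/2$ elsewhere. The double cover has diameter at most $11$ and conductances at least $3/16$, so $R\le60$. For $i\ge1$ the parity of $\sum_{v\in V_i}d_v$ determines whether the $i$th bridge is present. Hence $\PP_q$ is uniform on every fiber and $\Pex(q)=\alpha$.

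Divide $V_i\setminus\{u_i\}$ into $k$ pairs $\{s,t\}$. Let $N_i$ count the pairs for which $\{u_i,s\}$ and $\{u_i,t\}$ are present and $\{s,t\}$ is absent. Let $N_i'$ count those with the opposite pattern. We reject if all $N_i,N_i'$ lie in $[0.11k,0.14k]$ and at least $0.7k$ bridges are present. By Hoeffding's inequality the power tends to $1$.

Under $H_0$ we have $\E N_i=\exp(2\beta_{u_i})\E N_i'$. If $\exp(2\beta_{u_i})>2$ for some $i$, then $\E N_i>0.15k$ or $\E N_i'<0.1k$. Otherwise every bridge has probability at most $2/3$. In both cases we reject with probability at most $e^{-ck}$, uniformly in $\beta$.

(ii) Take a cycle of even length $n\sim k^{5/4}$ with $k$ trials on each edge. In this part $e$ runs over the $n$ edges of the cycle, $X_e$ is the binomial count, and $\epsilon_e=\pm1$ alternates along the cycle. Put
\[
 h=k^{1/5},\qquad \logit q_e=\epsilon_eh/n,\qquad Y_e=\epsilon_e(X_e-k/2),\qquad Z=\frac4k\sum_eY_e .
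\]
Adjacent vertices are at resistance $O(1/k)$, and $\log m=O(\log k)$. Under any binomial probabilities, $\Var Z\le4n/k=o(h^2)$. Let $\mathcal A$ be the event that $\max_e|Y_e|\le k^{0.55}$ and $h/2\le Z\le2h$. Since $\E_qZ\sim h$ and $|\E_qY_e|\le1$, we have $\PP_q(\mathcal A)\to1$.

Let $p\in H_0$. If some $|p_e-1/2|>2k^{-0.45}$, then $\PP_p(\mathcal A)\le\exp(-2k^{0.1})$. Otherwise $4(p_e-1/2)=\logit p_e+O(k^{-1.35})$ for all $e$. Since $\sum_e\epsilon_e\logit p_e=0$, we get $\E_pZ=O(k^{-0.1})$. Thus $\PP_p(\mathcal A)\to0$ uniformly on $H_0$, and $\Pi^*(q)\to1$.

The counts in the fiber of $X$ are of the form $X+j\epsilon$, $j\in\mathbb Z$. Their null weights $\prod_e\binom k{X_e+j\epsilon_e}$ are log-concave in $j$. On $\mathcal A$, the logarithm of the ratio of the weights at $j=\pm1$ and $j=0$ is
\[
 \sum_e\log\frac{k/2\mp Y_e}{k/2\pm Y_e+1}=-\frac{2n\pm kZ}{k+1}+O(k^{-0.1}),
\]
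which tends to $-\infty$ uniformly. So on $\mathcal A$ the observed counts have null conditional probability $1-o(1)$. Hence $\psi_q\le\alpha+o(1)$ on $\mathcal A$.
\end{proof}

\section{Concluding remarks}
\label{sec:remarks}

We have shown that the exact test of the beta model loses almost no power against binomial alternatives when $\kappa$ is small, and that it can lose all its power otherwise. Both failures in Section \ref{sec:examples} are visible in the Graver basis. In the first, every primitive walk through a bridge crosses it twice, so it cannot be applied to a simple graph. In the second, the only primitive walk of the cycle is so long that one step along it leaves the typical range of the data.

The exponents in our bounds are not optimized, and the bounds are not meant for numerical use. Theorem \ref{thm:power} concerns the test directed at a given alternative, and does not say that one omnibus statistic is optimal against all alternatives. On expanders $\kappa$ is of the order of $R$, and in general it is at most $R\log m$. It remains open whether Theorems \ref{thm:power} and \ref{thm:indep} hold with $R$ in place of $\kappa$.

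\appendix
\section{Proofs of Lemmas \ref{lem:basic}, \ref{lem:split} and \ref{lem:paths}}

\subsection{Proof of Lemma \ref{lem:basic}}

Let $\phi$ be a function on $\Gamma$, and let $h_e$ be the average of $b_\ell^\top\phi$ over the lifts of $e$. Then $h=A^\top\beta$ with $\beta_i=\nu^{-1}(\phi(i,+)-\phi(i,-))$, where $\phi$ is zero outside $\Gamma$. Moreover $\|h\|^2\le\phi^\top L\phi$. Hence $\mu_v^\top\phi=\sum_ew_ev_eh_e\le\|Hv\|(\phi^\top L\phi)^{1/2}$, which is the first inequality.

Conversely, for $h=A^\top\beta$ put $\phi(i,\pm)=\pm\beta_i$. Then
\begin{equation}\label{eq:lift}
 b_\ell^\top\phi=h_\ell\ \text{ for every arc }\ell,\qquad \phi^\top L\phi=\nu\|h\|^2 .
\end{equation}
So $\max_e|h_e|\le\sqrt{2R}\,\|h\|$. Taking $h=Hv$ in $\|Hv\|^2=\sum_ew_ev_eh_e$ gives the second inequality. \qed

\subsection{Proof of Lemma \ref{lem:split}}

We use the following theorem of Kyng, Luh and Song \cite[Corollary 1.6]{KLS}, which refines \cite{MSS}. For any finite family of vectors $u_i$ there are signs $\epsilon_i$ with
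\begin{equation}\label{eq:KLS}
 \Bigl\|\sum_i\epsilon_iu_iu_i^\top\Bigr\|_{\mathrm{op}}\le4\Bigl\|\sum_i|u_i|^2u_iu_i^\top\Bigr\|_{\mathrm{op}}^{1/2}.
\end{equation}
Repeated halving by such a theorem is a known device; see for example \cite{NOU}.

Put $u_\ell=\sqrt{w_\ell}\,(L^+)^{1/2}b_\ell$. Then $|u_\ell|^2\le R/4$, and $\sum_\ell u_\ell u_\ell^\top=I$ on the vectors of sum zero. Let $M_S$ be the sum of $u_\ell u_\ell^\top$ over the chosen lifts of $S$.

If $\nu=1$ then $M_E=I$. If $\nu=2$, we apply \eqref{eq:KLS} to the concatenations $(u_\ell,u_{\ell'})$ of the vectors of the two lifts of each edge. They have squared norm at most $R/2$, and their outer products add up to at most $2I$. So the right-hand side is at most $4\sqrt R$, and this also bounds the two diagonal blocks of the signed sum. We choose $\ell$ if the sign is $+$ and $\ell'$ otherwise. In both cases $\|\nu M_E-I\|_{\mathrm{op}}\le8\sqrt R$.

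Suppose that $S\in\cP_N$ satisfies $\|\nu NM_S-I\|_{\mathrm{op}}\le1/2$. We apply \eqref{eq:KLS} to the chosen lifts of $S$ and split $S$ according to the signs. Each half $S'$ satisfies $\|2M_{S'}-M_S\|_{\mathrm{op}}\le4\sqrt{R/(2N)}$, and so
\[
 \|2\nu NM_{S'}-\nu NM_S\|_{\mathrm{op}}\le6\sqrt{NR}.
\]
These errors grow geometrically. Their sum up to level $N_*$, including the initial error, is at most $C\sqrt{N_*R}\le1/2$ for small $c_1$. By induction $\frac12L\preceq\nu NL_S\preceq\frac32L$ for all parts, which gives the first claim.

For $h=A^\top\beta$, \eqref{eq:lift} gives $\|1_Sh\|^2=\phi^\top L_S\phi\le4\|h\|^2/N$. The second claim follows by duality. \qed

\subsection{Proof of Lemma \ref{lem:paths}}

Consider the random walk $(X_t)$ which, from $y$, crosses each incident arc $e\in S'$ with probability $w_e/W_y$ and otherwise stays at $y$. Its kernel $K$ is self-adjoint on $L^2(\pi)$. By Lemma \ref{lem:split}, its spectrum on the functions of mean zero lies in $[0,1-\gamma]$. Since $(1-\gamma)^T\le W/(2\Omega)$, we have $K^T(y,z)\ge\pi(z)/2$. Let $\rho$ be the loop erasure of the walk of length $T$ from $y$, conditioned to end at $z$.

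Let $\mathcal B$ be the family of sets $B\subseteq S'$ in which every vertex of $\Gamma$ meets at most two arcs. Put $w_B=\prod_{e\in B}w_e$. Each factor of $g(\rho^{\pm1})$ has the form $1+a\xi_e/w_e$ with $|a|\le1$. Since $\rho$ is a path, the coefficient of $\chi_B$ in $g^\pm(y,z)$ vanishes for $B\notin\mathcal B$. For $B\in\mathcal B$ its absolute value is at most
\begin{equation}\label{eq:cross}
 w_B^{-1/2}\,\Pr\nolimits_y(\text{all arcs of $B$ are crossed by time }T\mid X_T=z).
\end{equation}
By reversibility this bound is symmetric in $y$ and $z$.

For an arc $e$ with ends $y,z$ define a self-adjoint operator $Z_e$ on $L^2(\pi)$ by
\[
 (Z_e\phi)(y)=\frac{\sqrt{w_e}}{W_y}\phi(z),\qquad (Z_e\phi)(z)=\frac{\sqrt{w_e}}{W_z}\phi(y),
\]
and $Z_e\phi=0$ at the other vertices. For a family $u=(u_B)_{B\in\mathcal B}$ of functions on $\Gamma$ put $\|u\|_\pi^2=\sum_B\|u_B\|_\pi^2$ and $(Zu)_B=\sum_{e\in B}Z_eu_{B\setminus e}$. Given a real function $\phi$, let $u^0_\emptyset=\phi$, let $u^0_B=0$ for $B\ne\emptyset$, and let
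\[
 u^{t+1}=(K+Z)u^t .
\]
Then $u^t_B=0$ for $|B|>t$. The map $\phi\mapsto u^T_B$ is the sum of all words of length $T$ in $K$ and the $Z_e$, $e\in B$, which contain each $Z_e$ exactly once. This set of words is closed under reversal, so the map is self-adjoint.

For $\phi\ge0$, induction on $t$ and conditioning on the first step give
\[
 w_B^{-1/2}\,\E_y\bigl[\phi(X_t);\ \text{all arcs of $B$ are crossed by time }t\bigr]\le u_B^t(y).
\]
Hence the coefficient of $\chi_B$ in $\sum_z\pi(z)\phi(z)g^\pm(y,z)$ is at most $2u^T_B(y)$ in absolute value.

We now estimate $u^T$ for arbitrary real $\phi$. A bar denotes the mean under $\pi$. The sum defining $(Zu)_B(y)$ has at most two nonzero terms, because $B\in\mathcal B$. Also
\[
 \overline{(Zu)_B}=\frac1\Omega\sum_{e\in B}\sum_{z\in e}\sqrt{w_e}\,u_{B\setminus e}(z)
\]
has $2|B|$ terms. The Cauchy--Schwarz inequality and $\sum_{e\ni z}w_e\le W_z$ therefore give
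\begin{equation}\label{eq:Z}
 \|Zu^t\|_\pi^2\le\frac2W\|u^t\|_\pi^2,\qquad
 \sum_B\overline{(Zu^t)_B}^{\,2}\le\frac{2(t+1)}\Omega\|u^t\|_\pi^2 .
\end{equation}

Let $a_t$ and $b_t$ be the norms of the families $(\overline{u^t_B})_{B\ne\emptyset}$ and $(u^t_B-\overline{u^t_B})_{B\ne\emptyset}$. Put $M=|\bar\phi|+\max_{t\le T}a_t$. Since $u_\emptyset^t=K^t\phi$, we have $\|u^t\|_\pi\le M+(1-\gamma)^t\|\phi\|_\pi+b_t$. By \eqref{eq:Z},
\[
 a_{t+1}\le a_t+\sqrt{2(t+1)/\Omega}\,\|u^t\|_\pi,\qquad
 b_{t+1}\le(1-\gamma)b_t+\sqrt{2/W}\,\|u^t\|_\pi .
\]
As $\eta$ is small, $\sqrt{2/W}\le\gamma/2$. The second recursion, with $b_0=0$, then gives
\begin{equation}\label{eq:b}
 b_t\le\frac C{\gamma\sqrt W}\bigl(M+(1-\gamma/2)^t\|\phi\|_\pi\bigr).
\end{equation}
So $\|u^t\|_\pi\le2(M+(1-\gamma/2)^t\|\phi\|_\pi)$. Summing the first recursion yields
\[
 \max_{t\le T}a_t\le C\Omega^{-1/2}\bigl(T^{3/2}M+\gamma^{-3/2}\|\phi\|_\pi\bigr).
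\]
By \eqref{eq:T} the coefficient of $M$ is at most $C\eta\le1/2$, and therefore
\begin{equation}\label{eq:a}
 \max_{t\le T}a_t\le C\Omega^{-1/2}\bigl(T^{3/2}|\bar\phi|+\gamma^{-3/2}\|\phi\|_\pi\bigr).
\end{equation}
We combine \eqref{eq:b}, \eqref{eq:a}, \eqref{eq:T} and $(1-\gamma/2)^T\le\sqrt{W/\Omega}$ to obtain
\begin{equation}\label{eq:total}
 \Bigl(\sum_{B\ne\emptyset}\|u^T_B\|_\pi^2\Bigr)^{1/2}\le\frac C{\gamma^{3/2}}\Bigl(\frac{|\bar\phi|}{\sqrt W}+\frac{\|\phi\|_\pi}{\sqrt\Omega}\Bigr).
\end{equation}

For (i), fix $z$ and take $\phi=\delta_z/\pi(z)$. Then $\bar\phi=1$ and $\|\phi\|_\pi^2\le\Omega/W$, and \eqref{eq:cross} is at most $2u^T_B(y)$. By \eqref{eq:total}, the sum of the squares of \eqref{eq:cross} over nonempty $B\in\mathcal B$, averaged over $y$ under $\pi$, is at most $C\eta^2$. Parseval's identity and the symmetry of \eqref{eq:cross} give both claims.

For (ii), put $\bar u_B=2\overline{u_B^T}$ and $u_B'(y)=2u_B^T(y)-\bar u_B$, with both zero for $B\notin\mathcal B$. The bound on $|\bar u|$ follows from \eqref{eq:a} and $\gamma^{-1}\le T$. Given $\mu$, let $\tilde\phi$ be $\mu/\pi$ minus its mean, and let $\tilde u^t$ be the evolution started from $\tilde\phi$. By self-adjointness,
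\[
 \sum_y\mu(y)u'_B(y)=2\langle\tilde\phi,u_B^T\rangle_\pi=2\langle\tilde u^T_B,\phi\rangle_\pi .
\]
The function $\tilde\phi$ has mean zero and $\|\tilde\phi\|_\pi^2\le\Omega\sum_y\mu(y)^2/W_y$. So \eqref{eq:total}, applied to $\tilde\phi$, gives the second bound. \qed

\end{document}
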